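# Learning to hire in reverse causal strategic environments with unknown worker responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an employer whose workers choose a skill level from a continuum, at unknown cost, in response to its hiring policy. Somerstep, Sun and Ritov left performative learning in this setting open. We show that when costs satisfy a single-crossing condition, the employer can compete with the best policy in *any* policy class with regret $O(T^{5/7}\log^2T)$. The bound needs no convexity and does not depend on the dimension of the features or the size of the class. The exponent $5/7$ is optimal, even when the assessment is skill plus Gaussian noise. If workers are not ordered by a single ability, the minimax regret in that Gaussian market rises to $T\exp(-\Theta(\sqrt{\log T\log\log T}))$.

## 1 Introduction

Workers decide how much to invest in their skills after seeing how employers hire. Somerstep et al. (2024) formalize this as *reverse causal* strategic learning: agents choose their outcome $Y$, and their features $X$ are then generated from $Y$. They show that an employer can gain substantially by anticipating this response. Their algorithm requires the response map to be known, and their Appendix A.1 poses learning with an unknown map as an open problem.

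The problem has two difficulties. First, with a continuum of skills, each policy offers workers an infinite-dimensional incentive. A worker's problem need not be concave, so a small change of policy can make her jump to a distant skill level. Second, the employer cannot design its experiments freely. Every incentive is blurred by the noisy assessment, and only policies in a given class may be deployed.

We determine the minimax regret exponent for this problem.

1. Suppose abler workers have lower marginal costs. Then $\tilde O(\epsilon^{-7/2})$ workers suffice to learn, to accuracy $\epsilon$, the skill distribution induced by every policy in an arbitrary class. This gives regret $\tilde O(T^{5/7})$ against the global performative optimum.
2. No smaller exponent holds for all policy classes, even with a Gaussian assessment.
3. With further hidden differences between workers, no exponent below one holds for all policy classes. For the Gaussian assessment we find the rate that replaces it.

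**Related Work**

*Performative Prediction:* The framework is due to Perdomo et al. (2020). Gradient methods for the performative risk use parametric or convexity assumptions (Izzo et al., 2021; Miller et al., 2021). Without these, Jagadeesan et al. (2022) obtain regret of order $T^{(d+1)/(d+2)}$, where $d$ is a zooming dimension that can equal the number of policy parameters.

*Learning strategic responses:* The closest work is Bracale et al. (2025a). They learn reverse causal distribution maps with finitely many actions, obtain regret $\tilde O(T^{3/4})$ for two actions, and leave general action spaces open. Bracale et al. (2025b) allow continuous actions and Bregman costs, and prove estimation rates for parametric costs under a strong convexity condition.

*Learning prices and contracts:* A single posted price can be learned with regret $\tilde O(T^{2/3})$ (Kleinberg and Leighton, 2003). Castiglioni et al. (2026) obtain $T^{3/4}(\log T)^{O(n)}$ for objectives built from an $n$-dimensional distribution function that can be queried anywhere. For contracts with hidden actions and $m\ge2$ outcomes, the optimal exponent is $m/(m+1)$ (Ai et al., 2026).

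*Techniques:* Lemma A.1 is the usual argument of monotone comparative statics (Milgrom and Shannon, 1994). Our max–min representation has the form of the isotonic regression formula (Robertson et al., 1988). It is also related to the single-crossing random utility models of Apesteguia et al. (2017). Rounding slopes at a square-root scale follows Dudley (1974). The halving argument in Appendix B.1 is that of Clarkson (1995) and Kane et al. (2017).

**Preliminaries**

In performative prediction, a policy $f\in\mathcal F$ induces a distribution $\mathcal D(f)$, and its performative utility $U(f)$ is its expected reward on $\mathcal D(f)$. In round $t$ the learner deploys $f_t\in\mathcal F$ and observes one fresh draw $(X_t,Y_t)\sim\mathcal D(f_t)$. Its regret is
$$\mathrm{Reg}_T=T\sup_{f\in\mathcal F}U(f)-\mathbb E\sum_{t=1}^TU(f_t).$$
We write $d_1$ for the 1-Wasserstein distance. On $[0,1]$ this is the $L^1$ distance between distribution functions.

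## 2 Reverse causal strategic learning with unknown responses

Our running example is the continuous-skill market of Somerstep et al., with skills in a bounded interval.

**Example 2.1** (Somerstep et al., 2024). A worker has natural skill $y_0$, drawn from a density $p$. She can acquire skill $y\in[0,1]$ at cost $\frac c2(y-y_0)^2$. She then receives an assessment $X$ with density $\phi(\cdot\mid y)$ and is hired with probability $f(X)$. Her chance of being hired is
$$H_f(y)=\int f(x)\phi(x\mid y)\,dx.$$
Her expected wage is $\int w(x,f)f(x)\phi(x\mid y)\,dx$, and the employer earns $u(y,H_f(y))$.

### 2.1 The learning problem

Each policy $f$ has a known worker welfare function $W_f$ and a known employer reward function $r_f$, both defined on $[0,1]$. Each worker has a hidden ability rank $q\sim\mathrm{Unif}(0,1)$ and chooses
$$y_f(q)\in\arg\max_{y\in\mathcal Y}\;W_f(y)-c(y,q).$$
The cost $c$ and the set $\mathcal Y\subseteq[0,1]$ of attainable skills are unknown. We assume the maximum is attained, and ties may be broken by any fixed rule. Let $\mu_f$ be the law of $y_f(q)$, so that $U(f)=\int r_f\,d\mu_f$. We impose two assumptions.

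1. **Smooth assessment.** Each $W_f$ is $C^2$ with $|W_f'|,|W_f''|\le1$. Each $r_f$ is 1-Lipschitz with $|r_f|\le 1$.
2. **Ordered workers.** For a known $\kappa\in(0,1]$, all $a<b$ in $\mathcal Y$ and all $q<q'$,
$$[c(b,q)-c(a,q)]-[c(b,q')-c(a,q')]\ge\kappa(b-a)(q'-q).$$

The constant 1 in Assumption 1 is a normalization. Assumption 2 is a quantitative single-crossing condition. It does not require the cost to be convex, monotone or smooth.

**Example 2.2** (Example 2.1 cont). Suppose wages are bounded, $u$ is Lipschitz, and $y\mapsto\phi(\cdot\mid y)$ is $C^2$ as a map into $L^1$. After rescaling, Assumption 1 then holds for all measurable hiring rules at once. This covers the assessments $(y+1)x^y$ and $\mathcal N(y,1)$ used by Somerstep et al. Assumption 2 holds whenever $p$ is bounded. The model of Coate and Loury (1993), with a bounded cost density, is the case $\mathcal Y=\{0,1\}$.

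**Example 2.3** (The Gaussian market). Let $X\sim\mathcal N(y,1)$, $W_f=H_f$ and $r_f=uH_f$, where $u(y)=(4y-1)/8$. For $l\ge1$ we have $H_f^{(l)}(y)=\mathbb E[(f(y+Z)-\frac12)\mathrm{He}_l(Z)]$, with $Z$ standard normal and $\mathrm{He}_l$ the Hermite polynomial. Hence $|H_f^{(l)}|\le\frac12\sqrt{l!}$, and Assumption 1 holds for every measurable $f:\mathbb R\to[0,1]$.

## 3 Strategic hiring with ordered workers

### 3.1 Learning the distribution map

The main result of this subsection says that the employer can learn the consequences of all its policies simultaneously.

**Theorem 3.1.** *Under Assumptions 1 and 2, for any class $\mathcal F$ and any $\epsilon,\delta\in(0,1)$, Algorithm 2 (Appendix A) deploys only policies in $\mathcal F$, and the following hold with probability at least $1-\delta$:*

1. *It stops within $C\kappa^{-5/2}\epsilon^{-7/2}\log^7\frac{2}{\kappa\epsilon\delta}$ rounds, where $C$ is an absolute constant.*
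2. *It outputs distributions $\hat\mu_f$ with $\sup_{f\in\mathcal F}d_1(\hat\mu_f,\mu_f)\le\epsilon$.*

For intuition, consider a point where the response $q\mapsto y_f(q)$ jumps from $a$ to $b$. The rank at which this happens is determined by a binary, Coate–Loury type choice between $a$ and $b$. Both skills are optimal choices, so for a long jump it suffices to know them to precision $\sqrt\epsilon$, together with the wage gap to precision $\epsilon$. As a result, $\tilde O(\epsilon^{-2})$ threshold ranks describe the whole distribution map.

Estimating a threshold directly takes $\epsilon^{-2}$ workers. It is cheaper to count the workers between it and a nearby threshold that is already known. A geometric argument shows that this costs $\tilde O(\epsilon^{-3/2})$ per threshold on average.

### 3.2 The regret of a performative employer

**Theorem 3.2.** *Under Assumptions 1 and 2, for any class $\mathcal F$ and any $T\ge2$, there is an algorithm that does not know $c$ or $\mathcal Y$ and satisfies*
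$$\mathrm{Reg}_T\le C\,(T/\kappa)^{5/7}\log^2(2T/\kappa),$$
*where $C$ is an absolute constant.*

In Example 2.2, the class may consist of thresholds, of neural networks, or of all measurable rules. The proof also applies to any known bounded objective that is 1-Lipschitz in $\mu_f$, such as the average skill of the labor force.

**Theorem 3.3.** *Fix $\nu>0$. For all large $T$, there is a finite class of hiring rules in the Gaussian market such that every algorithm has $\mathrm{Reg}_T\ge T^{5/7-\nu}$ on some population satisfying Assumption 2 with $\kappa=1$. For one fixed assessment with four outcomes, the same statement holds with $\mathrm{Reg}_T=\Omega(T^{5/7})$.*

The minimax regret under Assumptions 1 and 2 is therefore $T^{5/7}$, up to a factor $\log^2T$. The hard markets have about $\epsilon^{-2}$ policies. One is better than the rest by $\epsilon$, and testing each takes $\epsilon^{-3/2}$ workers.

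## 4 Markets with unordered workers

We now ask how much depends on the ordering of workers. Call a population *mixed* if each worker belongs to a hidden group, drawn from an unknown distribution, and Assumption 2 holds within each group. This includes every cost of the form $C(y)-\kappa qy$, where $C$ is an arbitrary random function independent of $q$.

**Theorem 4.1.** *Fix $\kappa$ and consider mixed populations in the Gaussian market. There are constants $c_1,c_2>0$ such that the following hold for all large $T$:*

1. *For every class of hiring rules, some algorithm has $\mathrm{Reg}_T\le T\exp(-c_1\sqrt{\log T\log\log T})$ on every mixed population.*
2. *For some finite class of hiring rules, every algorithm has $\mathrm{Reg}_T\ge T\exp(-c_2\sqrt{\log T\log\log T})$ on some mixed population.*

When workers are ordered, comparisons between two skills determine the response to every policy. When they are not, the value of a policy can depend on a correlation among the costs of many skill levels, which no other policy in the class reveals.

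## 5 Conclusion

An employer can approach performative optimality without knowing its workers' costs. If workers are ordered by ability, the best regret exponent that holds for all policy classes is $5/7$. For mixed populations, no exponent below one holds for all classes.

These results are statistical, and we do not claim that the algorithm runs in polynomial time. They assume a known assessment and an observed, bounded, one-dimensional skill. The lower bounds use policy classes that depend on $T$, so particular classes may admit faster rates.

## A Learning an unknown reverse causal response

### A.1 Learning Set Up

Let $\Lambda=C_0\log\frac2{\kappa\epsilon\delta}$ for a large absolute constant $C_0$, and set
$$N=\Big\lceil\frac{1008\Lambda}{\kappa\epsilon}\Big\rceil,\quad h=\frac1N,\quad\gamma=\frac{36h}\kappa,\quad\eta=4\Lambda\gamma,\quad m=\Big\lceil\frac\Lambda\gamma\Big\rceil,\quad L=\lceil\log_2m\rceil.$$
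Then $\eta\le\epsilon/7$, $m=O(\Lambda^2/\epsilon)$ and $L+1\le\Lambda$.

Put $x_i=ih$. Divide $[0,1]$ into cells $I_i=(x_{i-1},x_i]$, with $0$ added to $I_1$. Let $F_f(k)=\mu_f(I_1\cup\dots\cup I_k)$, with $F_f(0)=0$.

Let $V_f(y)=W_f(y)+y^2$, so that $1\le V_f''\le3$ and $-1\le V_f'\le3$. Let $V_f^*(z)=\max_{y\in[0,1]}\{zy-V_f(y)\}$. Strong convexity gives, for all $y\in[0,1]$ and $z\in\mathbb R$,
$$0\le V_f(y)+V_f^*(z)-zy\le\tfrac12(z-V_f'(y))^2.\tag{1}$$

**Lemma A.1.** *Let $f,g\in\mathcal F$ and $D=W_f-W_g$. If $q<q'$ and $b=y_f(q)$ exceeds $a=y_g(q')$, then*
$$D(b)-D(a)\ge\kappa(b-a)(q'-q),\tag{2}$$
$$V_f'(b)-V_g'(a)\ge(b-a)+\kappa(q'-q).\tag{3}$$
*Each $y_f$ is nondecreasing. If $|D(y)-D(x)|\le s|y-x|$ for some $x$ and all $y$, then*
$$|\mu_f([0,x])-\mu_g([0,x])|\le s/\kappa.\tag{4}$$

A *triple* $(f,i,j)$ consists of a policy and two cells $i<j$. Its scale is the number $\ell\in\{h,2h,4h,\dots\}$ with $\ell\le x_j-x_i<2\ell$. Put $\omega=\sqrt{h\ell}\in[h,\ell]$ and
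$$p=\lfloor4x_i/\ell\rfloor,\qquad\alpha=\omega\lfloor V_f'(x_i)/\omega\rfloor,\qquad\beta=\omega\lfloor V_f'(x_j)/\omega\rfloor.$$
Let $B_f(y)=V_f(y)+V_f^*(\beta)-\beta y$. The bounds on $V_f''$ give
$$0<\beta-V_f'(x_i)<6\ell,\qquad0<\beta-V_f'(y)<9\ell\quad(y\in I_i).\tag{5}$$
We attach three labels to the triple, all of which the learner can compute:

- its *key* $\sigma(f,i,j)=\big(\ell,p,\beta,\alpha,\lfloor(V_f^*(\beta)-V_f^*(\alpha))/(h\ell)\rfloor\big)$;
- its *family* $\big(\ell,p,\beta,\lfloor B_f(x_i)/(h\ell)\rfloor+6i\big)$;
- its *tag*, which is its family together with $i$.

**Lemma A.2.** *Suppose $(f,i,j)$ and $(g,i',j')$ have the same key, or have the same family and $i\le i'$. If $y_f(q)\in I_j$ and $y_g(q')\in I_{i'}$, then $q'\le q+\gamma$.*

For a function $\tau$ on keys and $1\le k<N$, define
$$M_{f,k}(\tau)=\max_{i\le k}\min_{j>k}\tau(\sigma(f,i,j)).$$

**Lemma A.3.** *The number of keys is $S=O(N^2\log N)$. There is a function $\tau$ from keys to $[0,1]$ such that, for every triple,*
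$$y_f(q)\in I_j\Rightarrow q\ge\tau(\sigma(f,i,j)),\qquad y_f(q)\in I_i\Rightarrow q\le\tau(\sigma(f,i,j))+\gamma.\tag{6}$$
*Moreover, $M_{f,k}(\tau)\le F_f(k)\le M_{f,k}(\tau)+\gamma$ for all $f$ and $k$.*

Call a triple *tight* if there are ranks $q_1<q_2\le q_1+\gamma$ with $y_f(q_1)\in I_i$ and $y_f(q_2)\in I_j$. Its *mass* is $\mu_f(I_i)$. The next lemma bounds the cost of measuring one threshold from another.

**Lemma A.4.** *Any collection of tight triples with distinct tags satisfies $\sum(\mathrm{mass}+\gamma)=O(N^{3/2}/\kappa)$.*

### A.2 Methodology

The first routine estimates a single value $F_f(k)$. It keeps ledgers $\mathcal L_0,\dots,\mathcal L_L$, which are partial maps from tags to numbers. They start empty and persist between calls.

> **Algorithm 1: Probe$(f,k)$**
>
> 1. Deploy $f$ for $m$ rounds, and call this sample the *scout*. Sort its cell indices as $i_1\le\dots\le i_m$, and put $i_0=0$. Call $r\in\{1,\dots,m-1\}$ a *step* if $i_r<i_{r+1}$. Its tag is that of $(f,i_r,i_{r+1})$.
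> 2. Let $r^*$ be the number of observations in cells $1,\dots,k$. If $r^*=0$, return 0. If $r^*=m$, return 1. Otherwise $r^*$ is a step.
> 3. Let $R_s$ be the set of integers in $(r^*-2^s,r^*]$. Find the least $s\ge0$ such that $R_s$ contains $0$ or a step whose tag is in $\mathcal L_s$. Call that index $r_0$. Let $t_0$ be its ledger value, or $0$ if $r_0=0$. If $s=0$, return $t_0$.
> 4. Deploy $f$ for $2^sm$ further rounds, and let $\hat F$ be the empirical version of $F_f$ from these rounds. For each step $r\in R_{s-1}$, enter $t_0+\hat F(i_r)-\hat F(i_{r_0})$ under its tag in $\mathcal L_{s-1}$. Return the value entered for $r^*$.

We always have $s\le L$, because $0\in R_L$. Let $q_1<\dots<q_m$ be the hidden ranks in the scout, with $q_0=0$ and $q_{m+1}=1$. By monotonicity, $y_f(q_r)\in I_{i_r}$.

A scout is *good* if every gap $q_{r+1}-q_r$ is at most $\gamma$ and every cell $I_i$ holds at most $2m(\mu_f(I_i)+\gamma)$ observations. A call is *good* if its scout is good and every difference $\hat F(i_r)-\hat F(i_{r_0})$ used in line 4 is within $\gamma$ of its mean.

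**Lemma A.5.** *Given the past, each call is good with probability at least $1-(3m+N+1)e^{-\Lambda/3}$. As long as all calls are good, each returns a value within $\eta$ of $F_f(k)$, and line 4 uses $O(m^2LN^{3/2}/\kappa)$ rounds over all calls together.*

We only need to probe finitely many policies.

**Lemma A.6.** *For each $1\le k<N$ there is a known set $\mathcal N_k\subseteq\mathcal F$ with $\log|\mathcal N_k|=O(\sqrt N\log N)$. Each $f\in\mathcal F$ has a known representative $g\in\mathcal N_k$ with $|F_f(k)-F_g(k)|\le4h/\kappa$.*

An *item* is a pair $(f,k)$ with $f\in\mathcal N_k$. The *row* of a call is the set of keys $\{\sigma(f,i_{r^*},j):j>k\}$, taken to be empty if $r^*=0$. Its *column* is $\{\sigma(f,i,i_{r^*+1}):i\le k\}$, taken to be empty if $r^*=m$. Both depend only on the item and the scout.

> **Algorithm 2: Learning the distribution map**
>
> 1. Set $\underline\tau\equiv0$ and $\overline\tau\equiv1$. Call an item *open* if $M_{f,k}(\overline\tau)-M_{f,k}(\underline\tau)>6\eta$.
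> 2. While some item is open, draw a batch of $8S$ open items independently and uniformly, and probe each. When a call returns $t$, replace $\underline\tau$ by $\max(\underline\tau,t-2\eta)$ on its row, and replace $\overline\tau$ by $\min(\overline\tau,t+2\eta)$ on its column.
> 3. Estimate $F_f(k)$ by $M_{g,k}(\underline\tau)$, where $g\in\mathcal N_k$ represents $f$. Take running maxima in $k$, clip to $[0,1]$, and use the value 1 at $k=N$. Output the resulting distribution $\hat\mu_f$ on $\{x_1,\dots,x_N\}$.

### A.3 Proofs of Lemmas A.1–A.6

*Proof of Lemma A.1.* Optimality gives
$$W_f(b)-W_f(a)\ge c(b,q)-c(a,q),\qquad W_g(b)-W_g(a)\le c(b,q')-c(a,q').$$
Subtracting and using Assumption 2 gives (2). Since $D=V_f-V_g$, strong convexity gives
$$D(b)-D(a)\le(V_f'(b)-V_g'(a))(b-a)-(b-a)^2,$$
and (3) follows. Taking $g=f$ in (2) proves monotonicity.

Finally, if $\mu_f([0,x])<q<q'<\mu_g([0,x])$, then $y_g(q')\le x<y_f(q)$. So (2) gives $\kappa(q'-q)\le s$. By symmetry this proves (4). ∎

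*Proof of Lemma A.2.* Assume $q<q'$. Let $b=y_f(q)$, $a=y_g(q')$ and $D=W_f-W_g$. If $\ell\le2h$, then $p$ determines $i$, so $i=i'$.

If $\ell=h$, then also $j=j'=i+1$, so $a<b$. The common value of $\beta$ gives $|D'(x_j)|<h$. Since $|D''|\le2$, we have $|D'|\le5h$ on $[a,b]$, and (2) gives the claim.

Now let $\ell\ge2h$. Then $b-a\ge\ell/2$. For $\ell=2h$ this follows from $i=i'$. For $\ell\ge4h$ it follows from $b\ge x_i+\ell-h$ and $a\le x_{i'}<x_i+\ell/4$.

By (1), $B_f(b)\le\frac12(\omega+3h)^2\le8h\ell$ and $B_g(b)\ge0$. Since $D-(B_f-B_g)$ is constant,
$$D(b)-D(a)\le8h\ell+B_g(a)-B_f(a).$$
It suffices to show $B_g(a)-B_f(a)\le10h\ell$, because (2) then gives $q'-q\le36h/\kappa$.

If the keys agree, their last coordinate and (1) give
$$B_g(a)-B_f(a)\le[V_g(a)+V_g^*(\alpha)-\alpha a]-[V_f(a)+V_f^*(\alpha)-\alpha a]+h\ell\le9h\ell.$$

If the families agree and $i\le i'$, then
$$B_g(x_{i'})\le B_f(x_i)-6\ell(x_{i'}-x_i)+h\ell.$$
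By (5), $B_g(a)\le B_g(x_{i'})+9h\ell$. By convexity, (5) and $a\le x_{i'}$,
$$B_f(a)\ge B_f(x_i)+B_f'(x_i)(a-x_i)\ge B_f(x_i)-6\ell(x_{i'}-x_i).$$
These three inequalities give the required bound. ∎

*Proof of Lemma A.3.* Fix $\ell$. There are $O(1/\ell)$ values of $p$ and $O(1/\omega)$ values of $\beta$. Since $0\le\beta-\alpha\le7\ell$, there are then $O(\ell/\omega)$ values of $\alpha$.

At $y=p\ell/4$, both $\alpha$ and $\beta$ are within $7\ell$ of $V_f'(y)$. So (1) gives
$$|V_f^*(\beta)-V_f^*(\alpha)-(\beta-\alpha)y|\le25\ell^2,$$
which leaves $O(\ell/h)$ values for the last coordinate. The product of these counts is $O(h^{-2})$, and there are $O(\log N)$ scales.

Let $\tau(\sigma)$ be the infimum of the ranks $q$ such that $y_f(q)\in I_j$ for some triple $(f,i,j)$ with key $\sigma$. Set $\tau(\sigma)=1$ if there are none. Lemma A.2 gives (6).

A rank $q<F_f(k)$ chooses some cell $i\le k$. Using this $i$ in the maximum shows $M_{f,k}(\tau)\ge q-\gamma$. A rank $q>F_f(k)$ chooses some cell $j>k$. Using this $j$ in each minimum shows $M_{f,k}(\tau)\le q$. Now let $q\to F_f(k)$. If $F_f(k)\in\{0,1\}$, the missing inequality is trivial. ∎

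*Proof of Lemma A.4.* Fix $(\ell,\beta)$. For each $p$, the index $i$ takes at most $\ell/h$ consecutive values, and $0\le B_f(x_i)\le18\ell^2$ by (1) and (5). So there are $O(\ell/h)$ families for each $p$, and $O(1/h)$ families in all. Each family contains at most $\ell/h$ triples of the collection.

Call a triple *heavy* if its mass exceeds $8\gamma$. The other masses and all the terms $\gamma$ contribute at most $9\gamma\ell/h=O(\ell/\kappa)$ per family.

Order the heavy triples of a family by $i$. Let $(f,i,j)$ and $(g,i',j')$ be consecutive, with $i<i'$, and let $\pi=\mu_g(I_{i'})$. Let $q_1,q_2$ witness the tightness of the first triple. By Lemma A.2, every rank that chooses $I_{i'}$ under $g$ is at most $q_2+\gamma\le q_1+2\gamma$. These ranks have measure $\pi>8\gamma$, so one of them is at most $q_1-\pi/2$. It chooses a skill above $y_f(q_1)$, so (3) gives
$$V_g'(x_{i'})-V_f'(x_i)\ge\kappa\pi/2-3h\ge\kappa\pi/4.$$
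By (5), all these slopes lie in $(\beta-6\ell,\beta)$. Telescoping shows that the heavy triples after the first have total mass at most $24\ell/\kappa$ in each family.

It remains to bound the first heavy triple of each family. For each $p$ that occurs, choose a triple of largest mass. Take two chosen triples $(f,i,j)$ and $(g,i',j')$ with $p'\ge p+44$. Every point of $I_{i'}$ exceeds every point of $I_i$ by more than $9\ell$. By (3) and (5), no rank choosing $I_{i'}$ under $g$ lies below a rank choosing $I_i$ under $f$. So the chosen masses sum to at most 1 within each residue class of $p$ modulo 44. The first heavy triples therefore contribute $O(\ell/h)$.

The total for $(\ell,\beta)$ is $O(\ell/(h\kappa))$. There are $O((h\ell)^{-1/2})$ values of $\beta$, so scale $\ell$ contributes $O(\sqrt\ell\,h^{-3/2}/\kappa)$. Summing over the scales completes the proof. ∎

*Proof of Lemma A.5.* Each gap exceeds $\gamma$ with probability $(1-\gamma)^m\le e^{-\Lambda}$. A binomial variable $Z$ with mean $m\pi$ has $\mathbb Ee^Z\le e^{2m\pi}$. So each cell count exceeds its bound with probability at most $e^{-2\Lambda}$.

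For a step $r$, or for $r=0$, call $F_f(i_r)$ its *height*. It lies in $[q_r,q_{r+1}]$. After a good scout, each difference in line 4 therefore estimates, up to sign, a probability of at most $2^s\gamma$ from $2^sm$ draws. By Bernstein's inequality, its error exceeds $\gamma$ with probability at most $2e^{-m\gamma/3}$. A union bound proves the first claim.

Now suppose all calls are good. Every step then gives a tight triple. By Lemma A.2, two steps with the same tag have heights within $3\gamma$.

We claim that each entry of $\mathcal L_s$ is within $4(L-s)\gamma$ of the height of the step that wrote it. The ledger $\mathcal L_L$ stays empty. Writing to $\mathcal L_{s-1}$ adds an error of at most $3\gamma$ for reusing a tag from $\mathcal L_s$, and at most $\gamma$ for sampling. The claim follows by induction. Since $F_f(k)\in[q_{r^*},q_{r^*+1}]$, every returned value has error at most $4(L+1)\gamma\le\eta$.

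Finally, consider a call that reaches line 4 at level $s$. By minimality of $s$, the set $R_{s-1}$ consists of $2^{s-1}$ positive indices, and none of its steps has a tag in $\mathcal L_{s-1}$. These tags are distinct, because a tag includes the left cell. Every observation indexed by $R_{s-1}$ lies in the left cell of one of these steps, since $r^*$ is a step. The bound on cell counts gives
$$2^sm\le4m^2\sum_{\text{steps }r\in R_{s-1}}(\mu_f(I_{i_r})+\gamma).$$
No tag is entered twice in the same ledger. Applying Lemma A.4 to each of $\mathcal L_0,\dots,\mathcal L_{L-1}$ bounds the total cost. ∎

*Proof of Lemma A.6.* Take the nodes $x_k\pm l^2h$ for $1\le l\le\lceil\sqrt N\rceil$, truncated to $[0,1]$. The profile of $f$ lists $\lfloor(W_f(z)-W_f(x_k))/h^2\rfloor$ at each node $z$. There are at most $(2N^2+1)^{2\lceil\sqrt N\rceil}$ profiles. Let $\mathcal N_k$ contain one policy for each profile that occurs.

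Suppose $f$ and $g$ share a profile, and let $\tilde D=D-D(x_k)$. Then $|\tilde D|\le h^2$ at the nodes and $|\tilde D''|\le2$. Within distance $h$ of $x_k$, the mean value theorem gives $|\tilde D'|\le3h$. Between nodes $l$ and $l+1$, linear interpolation gives
$$|\tilde D(y)|\le h^2+\tfrac14(3lh)^2\le4h|y-x_k|.$$
Now apply (4). ∎

## B Section 3 Proofs

### B.1 Proof of Theorem 3.1

*Correctness.* Suppose all calls are good. By (6), a call that returns $t$ satisfies
$$\tau\ge q_{r^*}-\gamma\ge F_f(k)-2\gamma\ge t-2\eta\quad\text{on its row},$$
$$\tau\le q_{r^*+1}\le F_f(k)+\gamma\le t+2\eta\quad\text{on its column}.$$
Hence $\underline\tau\le\tau\le\overline\tau$ throughout.

At termination, Lemmas A.3 and A.6 show that each $F_f(k)$ is estimated within $6\eta+\gamma+4h/\kappa$. Running maxima and clipping preserve this bound. Rounding skills to the grid adds $h$, so $d_1(\hat\mu_f,\mu_f)\le7\eta\le\epsilon$.

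*Number of batches.* Condition on the history before a batch, and let $\mathcal U$ be the set of open items. For the analysis, draw one more uniform item of $\mathcal U$ and a scout for it, independently of the batch. Call this the ghost. The $8S+1$ item–scout pairs are i.i.d.

For each key, mark the pair with the largest $F_f(k)$ among those whose row contains the key. Also mark the pair with the smallest $F_f(k)$ among those whose column contains it. Break ties uniformly at random. At most $2S$ pairs are marked, so the ghost is marked with probability at most $1/4$.

Suppose the ghost $(f,k)$ is unmarked, its scout is good, and all real calls so far are good. Each key in its row then lies in the row of a real call whose true value is at least $F_f(k)$. So after the batch,
$$M_{f,k}(\underline\tau)\ge F_f(k)-3\eta.$$
If the row is empty, the same inequality holds because $F_f(k)\le\gamma$. Columns give $M_{f,k}(\overline\tau)\le F_f(k)+3\eta$ in the same way. The ghost's item is therefore no longer open.

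The ghost's scout is bad with probability at most $1/4$. Since its item is uniform on $\mathcal U$, each batch at least halves
$$\mathbb E\big[|\mathcal U|\cdot\mathbf 1\{\text{all calls so far are good}\}\big].$$
By Lemma A.6, this expectation is at most $\delta/2$ after $O(\sqrt N\Lambda)$ batches.

*Number of rounds.* These batches make $O(N^{5/2}\Lambda^2)$ calls. For large $C_0$, Lemma A.5 shows that all of them are good with probability at least $1-\delta/2$. So with probability at least $1-\delta$, the algorithm stops with correct output after
$$O\big(N^{5/2}\Lambda^2m+m^2LN^{3/2}/\kappa\big)=O\big(\kappa^{-5/2}\epsilon^{-7/2}\Lambda^7\big)$$
rounds. ∎

### B.2 Proof of Theorem 3.2

Let $\mathcal F_1=\mathcal F$ and $\epsilon_s=2^{-s}$. In phase $s$, run Algorithm 2 on $\mathcal F_s$ with accuracy $\epsilon_s$ and $\delta=1/T$. Put $\hat U(f)=\int r_f\,d\hat\mu_f$ and
$$\mathcal F_{s+1}=\Big\{f\in\mathcal F_s:\hat U(f)\ge\sup_{\mathcal F_s}\hat U-3\epsilon_s\Big\}.$$

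A successful phase has $|\hat U-U|\le\epsilon_s$ on $\mathcal F_s$. If phases $1,\dots,s$ succeed, then by induction $\mathcal F_{s+1}$ contains every $\epsilon_s$-optimal policy and contains only $5\epsilon_s$-optimal policies. So the regret per round in phase $s$ is at most $10\epsilon_s$. For $s=1$ this follows from $|U|\le1$.

Let $A=C\kappa^{-5/2}\log^7(2T/\kappa)$ with $C$ large, and let $\bar\epsilon=(A/T)^{2/7}$. We may assume $\bar\epsilon<1$, since otherwise the bound is trivial. Except with probability $(\log_2T)/T$, every phase with $\epsilon_s\ge\bar\epsilon$ succeeds within $A\epsilon_s^{-7/2}$ rounds. Later phases deploy only policies that survived these. Hence
$$\mathrm{Reg}_T\le\sum_{\epsilon_s\ge\bar\epsilon}10A\epsilon_s^{-5/2}+10\bar\epsilon T+2\log_2T=O(A^{2/7}T^{5/7}).\qquad∎$$

### B.3 Proof of Theorem 3.3

The notation in this proof is independent of Appendix A. Fix an integer $d\ge3$, on which constants may depend. Let $1/\omega$ be a large multiple of 4, and put $n=\lfloor\omega^{2/d-1}\rfloor$ and $\rho=n\omega$. Write $s=q-\frac12$. Coarse block $k$ is the set $\{\lfloor s/\omega\rfloor=k\}$, and fine block $e$ is $\{\lfloor s/\omega^2\rfloor=e\}$.

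*Populations.* The attainable skills are $a_i=\frac14-i\omega$ and $b_j=\frac34+j\omega$ for $0\le i,j\le n$. With $\Gamma(x)=x+39\lfloor x\rfloor$, the base population has costs
$$c(a_i,q)=\omega^2\big[20i^2+i\,\Gamma(s/\omega)\big],$$
$$c(b_j,q)=\omega^2\big[20j^2-j\,\Gamma(s/\omega)-\Gamma(s/\omega^2)\big].$$
Since $\Gamma(x)-x$ is nondecreasing, Assumption 2 holds with $\kappa=1$ for adjacent skills. Summing gives it for all pairs.

An *arm* is $\theta=(I,J,E)$ with $0\le I,J\le n$, where $E$ is a fine block in the middle half of some coarse block $K\in\{0,\dots,n-1\}$. The number of arms is
$$A=\frac{(n+1)^2n}{2\omega}\asymp\omega^{-4+6/d}.$$
Population $\theta$ differs from the base by three changes, each of size $8\omega^2$:

1. the cost of $a_I$ rises for all workers;
2. the cost of $b_J$ falls for all workers;
3. the cost of every $b_j$ falls for workers in fine block $E$.

Assumption 2 still holds, because $\Gamma$ has jumps of size $39>8$.

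*Ideal wages.* For arm $\theta$, consider
$$w_\theta(a_i)=40\omega^2(I+K)i,\qquad w_\theta(b_j)=\omega^2[40(J-K)j+\lambda_\theta].$$
Write $s/\omega=k+\xi$ with $k$ an integer and $0\le\xi<1$. Let $i^\circ=I+K-k$ and $j^\circ=J-K+k$. In units of $\omega^2$, the base payoffs of $a_i$ and $b_j$ are
$$-20(i-i^\circ)^2+20(i^\circ)^2-\xi i,$$
$$-20(j-j^\circ)^2+20(j^\circ)^2+\xi j+\lambda_\theta+\Gamma(s/\omega^2).$$
So the best $a_i$ and the best $b_j$ have the feasible indices nearest to $i^\circ$ and $j^\circ$. Each beats the other skills on its side by at least 19. In coarse block $K$ they are $a_I$ and $b_J$.

Let $\Delta(s)$ be the best $b$-payoff minus the best $a$-payoff. The cost formulas show that $\Delta(s)-\Gamma(s/\omega^2)$ is nondecreasing. Across fine block $E$, $\Delta$ increases by at most $1+2n\omega\le2$. Choose $\lambda_\theta$ so that $\Delta=-21$ at the left end of this block. Then $\omega^2\lambda_\theta=O(\rho)$, and
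$$\Delta\le-60\text{ below }E,\qquad-21\le\Delta\le-19\text{ on }E,\qquad\Delta\ge19\text{ above }E.\tag{7}$$

*Hiring rules.* Fix smooth functions $\psi_1,\psi_2,\psi_3$ that equal $(\frac14-y,0,0)$ near $\frac14$ and $(0,y-\frac34,1)$ near $\frac34$. On the attainable skills, $w_\theta=\sum_lv_l\psi_l$ with coefficients $v_l=O(\rho)$.

The functions $\partial_y^t\phi(\cdot\mid y)$ for $0\le t<d$ and $y\in\{\frac14,\frac34\}$ are linearly independent, being Hermite polynomials times two distinct Gaussians. So there are bounded $f_l$ such that $H_{f_l}-\psi_l$ vanishes to order $d$ at both points. Put $f_\theta=t_\theta+\sum_lv_lf_l$ for a constant $t_\theta$. For small $\omega$, at every attainable skill,
$$|H_{f_\theta}-t_\theta-w_\theta|=O(\rho^{d+1})\le\omega^2.\tag{8}$$

*Responses.* The error (8) and the cost changes move a comparison within one side by at most $2+8<19$. So no worker's best $a_i$ or best $b_j$ changes. The error moves $\Delta$ by at most 2, and each cost change that applies raises $\Delta$ by 8.

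By (7), under $f_\theta$ and in every population, workers below $E$ choose their best $a_i$ and workers above $E$ choose their best $b_j$. Workers in $E$ choose $a_I$ if at most two cost changes apply, since $-19+2+16<0$. They choose $b_J$ if all three apply, since $-21-2+24>0$. All three apply only in population $\theta$.

Population $\theta$ therefore responds exactly as the base does to every $f_{\theta'}$ with $\theta'\ne\theta$. Under $f_\theta$, it moves mass $\omega^2$ from $a_I$ to $b_J$.

Responses do not depend on $t_\theta$, and in the base population $\mathbb Eu(Y)=\frac18+O(\rho)$. So we can choose $t_\theta=\frac12+O(\rho)$ to make the base utility of every $f_\theta$ exactly $\frac1{16}$. Then $0\le f_\theta\le1$. Take $\mathcal F=\{f_\theta\}$. In population $\theta$, the policy $f_\theta$ beats every other policy by $\omega^2(\frac18+O(\rho))\ge\omega^2/10$.

*Information.* Under $f_\theta$, the skills $a_I$ and $b_J$ each have mass at least $\omega/4$ in both populations, because $E$ lies in the middle half of $K$. The Kullback–Leibler divergence of one observation is at most the $\chi^2$ divergence, which is at most $2\omega^4/(\omega/4)=8\omega^3$. The assessment adds nothing, since its law given $Y$ is fixed.

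Some arm $\theta$ is deployed at most $T/A$ times in expectation under the base population. Suppose $T\le A/(64\omega^3)$. By the chain rule and Pinsker's inequality, the laws of the history under the base and under $\theta$ are then within total variation $1/4$. So under population $\theta$, this arm is deployed at most $T/A+T/4\le T/2$ times in expectation. This gives $\mathrm{Reg}_T\ge T\omega^2/20$.

We can take $\omega\asymp T^{-1/(7-6/d)}$. Choosing $d$ large proves the first claim.

For the second claim, use an assessment with outcomes $1,\dots,4$ and
$$\mathbb P(X=l\mid y)=\tfrac14+c_0\psi_l(y)\qquad(l\le3).$$
Take $W_f=H_f$ and $r_f=uH_f$ as before, with $c_0>0$ small enough that these are probabilities and Assumption 1 holds. Now $f_l=(\mathbf 1\{x=l\}-\frac14)/c_0$ gives $H_{f_l}=\psi_l$ exactly, so the error in (8) is zero. We may therefore take $n=\lfloor\rho_0/\omega\rfloor$ for a small constant $\rho_0$. Then $A\asymp\omega^{-4}$ and $\omega\asymp T^{-1/7}$, and the regret is $\Omega(T^{5/7})$. ∎

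## C Section 4 Proofs

### C.1 Proof of Theorem 4.1, part 1

Apply (4) within each group and average over groups. This gives $d_1(\mu_f,\mu_g)\le\|H_f'-H_g'\|_\infty/\kappa$, and hence
$$|U(f)-U(g)|\le\|H_f-H_g\|_\infty+\|H_f'-H_g'\|_\infty/\kappa.$$

By Example 2.3, the $l$-th Taylor coefficient of the entire function $H_f$ at $0$ has modulus at most $1/\sqrt{l!}$. For large $b$, truncating at degree $O(b/\log b)$ therefore has $C^1[0,1]$ error at most $e^{-b}$. Round the remaining coefficients, and keep one policy for each rounded vector that occurs. This gives $A=\exp(O(b^2/\log b))$ policies in $\mathcal F$, one of which is $O(e^{-b}/\kappa)$-optimal.

The Exp3 algorithm has regret $O(\sqrt{TA\log A})$ on $A$ arms with bounded rewards (Auer et al., 2002). Run it on these policies with rewards $r_{f_t}(Y_t)$. Take $b=c\sqrt{\log T\log\log T}$, with $c>0$ small enough that $A\le\sqrt T$. The regret is $O(Te^{-b}/\kappa+T^{3/4}\sqrt{\log T})$. ∎

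### C.2 Proof of Theorem 4.1, part 2

Let $k\ge2$ be the least integer with $k^{k^2}\ge2T$, and let $n=k^k$. Then $k\log k=O(\sqrt{\log T\log\log T})$.

*Hiring rules.* The attainable skills are $0$, $1$, and the interior points $\frac14+\frac t{2nk}$ for $0\le t<nk$. Split the interior points into $k$ consecutive windows of $n$ points. An arm $\theta=(\theta_1<\dots<\theta_k)$ selects one point from each window, so there are $n^k\ge2T$ arms. Define
$$P_\theta(y)=\prod_{z\in\{0,1,\theta_1,\dots,\theta_k\}}\sin^2\frac{y-z}{2(k+2)}.$$

An unselected interior point is at distance at least $1/(2nk)$ from every such $z$. It is at distance at least $1/(2k)$ from all but three of them. Using $\sin x\ge x/2$ on $[0,1]$, at such a point
$$P_\theta\ge n^{-6}(8k(k+2))^{-2(k+2)}=:20\zeta.$$
Note that $\log(1/\zeta)=O(k\log k)$.

The function $P_\theta$ is a combination of exponentials $e^{ivy}$ with $|v|\le1$, and its coefficients have total modulus at most 1. Gaussian smoothing multiplies $e^{ivy}$ by $e^{-v^2/2}$. So $P_\theta=H_{p_\theta}$ for a real function $p_\theta$ with $|p_\theta|\le\sqrt e$. Put $H_0(y)=e^{-1/2}\sin(y)/100$ and
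$$f_\theta(x)=t_\theta+\frac{\sin x}{100}-\frac{p_\theta(x)}{10},\qquad\text{so that}\qquad H_{f_\theta}=t_\theta+H_0-\frac{P_\theta}{10}.$$
This is a hiring rule whenever $|t_\theta-\frac12|\le0.1$.

*Populations.* A group is a vector of bits $\xi_y$, one for each interior point. We set $\xi_0=\xi_1=0$. With $s=q-\frac12$, the group's cost is
$$c_\xi(y,q)=H_0(y)-sy-\zeta\xi_y,$$
which satisfies Assumption 2 with $\kappa=1$. In the base population the bits are independent and uniform. In population $\theta$ they are conditioned on $\sum_l\xi_{\theta_l}$ being even.

*Responses.* Under $f_\theta$, a worker maximizes $sy+\zeta\xi_y-P_\theta(y)/10$. An unselected interior point pays less than $sy\le\max(0,s)$, so it loses to an endpoint. The response therefore depends only on $s$ and the bits at $\theta$. For $\theta'\ne\theta$, the bits at $\theta'$ remain independent and uniform in population $\theta$. So that population responds to $f_{\theta'}$ with the same law as the base.

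If all selected bits are zero, workers choose $0$ for $s<0$ and $1$ for $s>0$. Otherwise, let $y_-$ and $y_+$ be the least and greatest selected points with bit one. Workers with $-\zeta/y_-<s<0$ switch to $y_-$, and workers with $0<s<\zeta/(1-y_+)$ switch to $y_+$. For any function $r$, the group's mean of $r(Y)$ is thus
$$\frac{r(0)+r(1)}2+\zeta\left[\frac{r(y_-)-r(0)}{y_-}-\frac{r(1)-r(y_+)}{1-y_+}\right],\tag{9}$$
where the bracket is zero if all selected bits are zero.

Taking $r=u$ gives $\mathbb Eu(Y)=\frac18$. On the chosen skills, the employer's reward equals $r=u\cdot(t_\theta+H_0)$. Set $t_\theta=\frac12-8\,\mathbb E_{\rm base}[u(Y)H_0(Y)]$. This is within $0.1$ of $\frac12$, and it makes every base utility equal to $\frac1{16}$.

*The hidden gain.* Population $\theta$ has density $1+\chi$ with respect to the base, where $\chi=(-1)^{\sum_l\xi_{\theta_l}}$. The expectation $\mathbb E[\chi\mathbf 1\{y_-=\theta_l\}]$ is $-2^{-k}$ for $l=k$ and zero otherwise. Likewise, $\mathbb E[\chi\mathbf 1\{y_+=\theta_l\}]$ is $-2^{-k}$ for $l=1$ and zero otherwise. By (9), in population $\theta$,
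$$U(f_\theta)-\frac1{16}=\zeta2^{-k}\left[\frac{r(1)-r(\theta_1)}{1-\theta_1}-\frac{r(\theta_k)-r(0)}{\theta_k}\right].$$

The bracket equals $\int_0^1[r'(\theta_1+t(1-\theta_1))-r'(t\theta_k)]\,dt$, and the first argument exceeds the second by at least $\frac14$. Also, on $[0,1]$,
$$r''(y)=\frac{e^{-1/2}}{100}(\cos y-u(y)\sin y)\ge\frac{e^{-1/2}}{100}\Big(\cos1-\frac38\Big)>0.$$
So in population $\theta$, the policy $f_\theta$ beats every other arm by $\Omega(\zeta2^{-k})=\exp(-O(k\log k))$.

There are at least $2T$ arms. Under the base population, some arm $\theta$ is therefore never deployed with probability at least $\frac12$. This event has the same probability under population $\theta$, because all other arms give identically distributed feedback. In that population,
$$\mathrm{Reg}_T\ge T\exp(-O(k\log k))=T\exp\big(-O(\sqrt{\log T\log\log T})\big).\qquad∎$$
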